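# Optimal rotation counts, up to logarithms, for rank-one updates of Schur forms

Claude

*Autonomous unpublished manuscript*

**Abstract**

An approximate complex Schur form of an arbitrary $(n\times n)$-matrix is maintained under rank-one updates with an expected number of $O(n^{3/2}L^2)$ plane rotations and $O(n^{5/2}L^2)$ operations per update. Here $L$ is logarithmic in $n$, the number of updates, and the reciprocals of the backward error and the failure probability. Fast matrix multiplication lowers the exponent $5/2$ to $2.186$. The method is randomized and is analyzed in exact arithmetic. It chooses its own initial Schur form, and the updates must not depend on its random choices. Nothing is assumed about the spectrum. For backward errors below a fixed inverse power of $n$, we show that $\Omega(n^{3/2})$ rotations are necessary in the worst case, and $\Omega(n^2)$ if the initial Schur form is prescribed.

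*Keywords:* Non-symmetric eigenvalue problem; Schur form; Tracking; Rank-one update; Plane rotations; Cauchy matrices

## 1. Updating Schur forms

Hüper and Van Dooren [18] refine a nearly triangular matrix by sweeps of Sylvester equations, and they name the tracking of time-varying matrices as the main use of their method. With $1\times1$ blocks, one orthogonal sweep consists of $n(n-1)/2$ plane rotations. Its cost is of order $n^3$, like that of a new Schur decomposition. The convergence is local and requires distinct eigenvalues. The same holds for the Newton-like refinement in [6].

For tracking one wants an update that is cheaper than recomputation. The basic test case is a change of rank one. For Hermitian matrices such updates are classical [7,17]. For general matrices the Frobenius form can be updated in nearly quadratic time [5,14,20], but the transformations involved are not unitary. To our knowledge, no method was known that updates a Schur form of a general matrix asymptotically faster than it can be recomputed [3,9,11].

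In this paper we give such a method and show that its number of rotations is essentially optimal. It handles a sequence of rank-one changes that is fixed in advance and revealed one at a time. The changes need not be small, and the matrices may be defective. Up to logarithmic factors, an update takes $n^{3/2}$ rotations and $n^{5/2}$ classical operations in expectation (Theorems 3.2 and 5.1). The method keeps the eigenvalues sorted along a random direction of the complex plane. Conversely, at inverse polynomial accuracy, no choice of Schur forms can do with fewer than a constant times $n^{3/2}$ rotations in the worst case. From a badly ordered Schur form, a fixed fraction of a full sweep may be needed (Theorem 4.1). We work over $\mathbb C$ and in exact arithmetic.

Section 2 fixes the notation and regularizes the problem. Section 3 describes and analyzes the algorithm, and Section 4 proves the lower bounds. Operation counts are given in Section 5.

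## 2. Regularized matrices

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\operatorname{low}(X)$ for the strictly lower triangular part of $X$. Submatrices are denoted by $X(I,J)$ or $X(i:j,k:l)$.

A *plane rotation* is a unitary matrix that differs from the identity only in a $2\times2$ principal submatrix. It is *adjacent* if the two indices are consecutive. A unitary $Q$ is an *$\varepsilon$-Schur basis* of $A$ if $\|A-QTQ^*\|\le\varepsilon$ for some upper triangular $T$. A *Gaussian* variable has density $e^{-|z|^2}/\pi$, and a Gaussian matrix has independent Gaussian entries. Arithmetic operations, comparisons and square roots are exact and have unit cost.

**Assumption 2.1.** The matrices $A_0,\dots,A_m\in\mathbb C^{n\times n}$, where $n\ge2$ and $m\ge1$, satisfy
$$\|A_t\|\le1,\qquad A_t=A_{t-1}+u_tv_t^*.$$
They do not depend on the random choices of the algorithm, which receives $u_t,v_t$ at time $t$.

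We scale the vectors so that $\|v_t\|=1$ and $\|u_t\|\le 2$. Fix a tolerance $\varepsilon\in(0,1/2)$ and a failure probability $p\in(0,1/2)$, and put
$$\Xi:=\frac{nm}{\varepsilon p},\qquad L:=\log\Xi .$$

For $K\ge1$, call a matrix *$K$-regular* if its eigenvalues are simple, their mutual distances are at least $1/K$, and its spectral projectors have norm at most $K$. The first lemma is a form of the pseudospectral shattering of Banks et al. [3,4]. We include a short proof along their lines.

**Lemma 2.1.** *Let $G$ be a Gaussian matrix and $\sigma:=\varepsilon p/(4n)$. There is a number $K=\Xi^{O(1)}$, depending only on $\Xi$, such that the following event $\mathcal E$ has probability at least $1-p$: $\|\sigma G\|\le\varepsilon/2$, and $A_t+\sigma G$ is $K$-regular for all $0\le t\le m$.*

**Proof.** By Markov's inequality, $\|\sigma G\|_F\le\varepsilon/2$ except with probability $p/2$. In that case all spectra lie in $D:=\{|z|<2\}$. Fix $t$ and let $B=A_t+\sigma G$. Its eigenvalues are almost surely simple.

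For fixed $z\in\mathbb C$, $s>0$ and $d\in\{1,2\}$,
$$\mathbb P\big(\|(B-z)x\|\le s\|x\|\text{ on some subspace of dimension }d\big)\le n\,(ns^2/\sigma^2)^d. \tag{1}$$
Indeed, such a subspace contains a unit vector whose last $d-1$ entries vanish, and one of its other entries has modulus at least $n^{-1/2}$. Hence one of the first $n-d+1$ columns of $B-z$ lies within $\sqrt n\,s$ of the span of the other $n-d$. This span is independent of the column and has codimension at least $d$, which gives (1).

By (1) with $d=1$, the set $\{z\in D:\|(B-z)^{-1}\|\ge1/s\}$ has expected area at most $4\pi n^2s^2/\sigma^2$. As $s\to0$, its area is at least $(\pi+o(1))s^2\sum\|P_i\|^2$, where the sum is over the spectral projectors of the eigenvalues in $D$. By Fatou's lemma this sum has expectation at most $4n^2/\sigma^2$. So these projectors all have norm at most $\kappa$, except with probability $4n^2/(\sigma\kappa)^2$.

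Suppose that this bound holds and that two eigenvalues in $D$ are within $g<1$ of each other. Take a fixed $g$-net of $D$ with $O(g^{-2})$ points. For some net point $z$, we have $\|(B-z)x\|\le3\kappa g\|x\|$ on the span of the two eigenvectors. By (1) with $d=2$, this has probability $O(n^3\kappa^4g^2/\sigma^4)$.

Choose $\kappa$, and then $1/g$, as fixed powers of $\Xi$ so that both probabilities are at most $p/(4(m+1))$. Put $K=\max(\kappa,1/g)$ and sum over $t$. □

**Lemma 2.2.** *Let $B$ be $K$-regular and $e:=\|\widetilde B-B\|\le1/(8nK^2)$. Then the eigenvalues of $\widetilde B$ can be matched with those of $B$ at distance at most $1/(8K)$. The matched projectors satisfy $\|\widetilde P_i-P_i\|\le3n^2K^3e$. Every eigenvector matrix $V$ of $\widetilde B$ with unit columns satisfies $\|V^{-1}\|\le2n^{3/2}K$.*

**Proof.** We have $\|(z-B)^{-1}\|\le nK/\operatorname{dist}(z,\operatorname{spec}B)$. Along the segment from $B$ to $\widetilde B$ the eigenvalues therefore stay within $nKe\le 1/(8K)$ of $\operatorname{spec}B$, and continuity gives the matching.

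On the circles of radius $1/(2K)$ about the eigenvalues of $B$, the resolvents of $B$ and $\widetilde B$ have norm at most $2nK^2$ and $3nK^2$, respectively. Contour integration gives the bound on $\widetilde P_i-P_i$, and also $\|\widetilde P_i\|\le2nK$. The rows of $V^{-1}$ have the norms $\|\widetilde P_i\|$. □

## 3. The algorithm, main ideas

Draw $G$ as in Lemma 2.1 and an independent angle $\theta$, uniform on $[0,2\pi)$. Both are kept for all $t$. We track the matrices
$$B_t:=e^{\mathrm i\theta}(A_t+\sigma G).$$
Throughout this section $G$ is fixed in the event $\mathcal E$, and expectations refer to $\theta$. Put
$$\Gamma:=2n^2K,\qquad \delta:=\frac1{m+1}\min\Big\{\frac1{8nK^2},\frac{\varepsilon}{2\sqrt n}\Big\},\qquad \eta:=\frac{\delta}{12\Gamma},\qquad d:=\Big\lceil\log_2\frac{n\Gamma}{\eta}\Big\rceil=O(L).$$

A *state at time $t$* consists of a unitary matrix $Q$, the matrix $H=Q^*B_tQ$, an invertible upper triangular matrix $R$ with unit columns, and $\Lambda=\operatorname{diag}(\lambda_i)$, such that
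$$\operatorname{Re}\lambda_1\le\dots\le\operatorname{Re}\lambda_n,\qquad \|H-R\Lambda R^{-1}\|\le(t+1)\delta. \tag{2}$$
By Lemma 2.2 and $\|H\|\le5/4$, every state satisfies
$$\|R\|\le\sqrt n,\qquad\|R^{-1}\|\le\Gamma/\sqrt n,\qquad|\lambda_i|\le2,\qquad|\lambda_i-\lambda_j|\ge\frac1{2K}\quad(i\ne j). \tag{3}$$

In the basis $QR$, a rank-one change turns $\Lambda$ into $\Lambda+ab^*$. If $\mu_1,\dots,\mu_n$ are the new eigenvalues, the new eigenvectors form a Cauchy matrix
$$C=\Big(\frac{a_is_j}{\lambda_i-\mu_j}\Big)_{i,j=1}^n, \tag{4}$$
where the $s_j$ are scaling factors. This matrix solves the Sylvester equation $\Lambda C-C\operatorname{diag}(\mu_j)=as^\top$. It is the starting point of the non-symmetric divide and conquer methods studied in [1,19].

To return to a Schur form we need the QR factorization of $Y:=RC$. The factor $R$ has no structure beyond being triangular. But this already gives
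$$Y(k+1:n,1:k)=R(k+1:n,k+1:n)\,C(k+1:n,1:k),$$
so the lower blocks of $Y$ inherit the numerical ranks of those of $C$. If both spectra are sorted by real part, these ranks are governed by the eigenvalues near a vertical line. Because of the random angle, they are about $\sqrt n$ on average.

Several ingredients are borrowed. We measure the ranks with the expansions of the fast multipole method [16]. The order $\sqrt n$ is familiar from geometric separators [21]. Eigenvalues are sorted along a random line in [6] as well, there in order to keep clusters together. The two sweeps below follow the usual QR factorization of rank-structured matrices [10,12].

### 3.1. Formulation of the algorithm

Let $\operatorname{Re}\mu_1\le\dots\le\operatorname{Re}\mu_n$. For each $1\le k<n$ we divide $\{1,\dots,n\}$ into *classes* $J$ with centers $z_J$. Put $x:=\operatorname{Re}\mu_k$.

- If $|\operatorname{Re}\mu_j-x|<1/K$, then $\{j\}$ is a class with center $\mu_j$.
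- Otherwise let $h$ be the integer power of two with $2h\le|\operatorname{Re}\mu_j-x|<4h$. Assign to $j$ the half-open square of the grid $h\mathbb Z+\mathrm ih\mathbb Z$ that contains $\mu_j$. Indices with the same square form a class *of scale $h$*, whose center is that of the square.

Let $\nu_k$ be the number of classes, and put $\rho_k:=2d\nu_k$ and $\rho_n:=0$. Define the row vectors
$$\varphi_{J,\alpha}:=\big(s_j(\mu_j-z_J)^\alpha\,\mathbf 1_{j\in J}\big)_{j=1}^n,\qquad0\le\alpha<d, \tag{5}$$
and let $l:=\#\{i:\operatorname{Re}\lambda_i\le x\}$. The $(k\times\rho_k)$-matrix $\Phi_k$ has as its columns the adjoints of all $\varphi_{J,\alpha}(1:k)$ and of the rows $Y(i,1:k)$ with $k<i\le l$. It is filled up with zero columns. Lemma 3.2 will show that $\rho_k$ columns suffice.

**Algorithm 3.1 (Window sweeps).** Given $Y$, put $k_0:=0$. Let $k_j$ be the least $k>k_{j-1}$ with $\rho_k\le k-k_{j-1}$, until $k_r=n$. Define
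$$n_j:=k_j-k_{j-1},\qquad f_r:=n,\qquad f_j:=\min\{k_j+\rho_{k_j},\,f_{j+1}\},\qquad I_j:=\{k_{j-1}+1,\dots,f_j\}.$$
Start with $W:=Y$.

- For $j=r-1,\dots,1$ with $f_j<f_{j+1}$, compute a QR factorization of $W(I_{j+1},1:k_j)\,\Phi_{k_j}$. Apply the adjoint of its square unitary factor to the rows $I_{j+1}$ of $W$.
- Set $W(f_j+1:f_{j+1},1:k_j):=0$ for all $j<r$.
- For $j=1,\dots,r$ with $|I_j|\ge2$, compute a QR factorization of $W(I_j,k_{j-1}+1:k_j)$. Apply the adjoint of its square unitary factor to the rows $I_j$ of $W$.

Return $W$ and, in factored form, the product $Z^*$ of the transformations applied.

**Algorithm 3.2 (Rank-one update of a Schur form).** Given a state at time $t-1$:

1. Put $u:=e^{\mathrm i\theta}Q^*u_t$ and $v:=Q^*v_t$, and replace $H$ by $H+uv^*$.
2. Put $b:=R^*v$. Obtain $a$ from $R^{-1}u$ by replacing each entry of modulus less than $\eta$ by $\eta$.
3. Approximate the eigenvalues of $\Lambda+ab^*$ to within $\eta_0:=\eta^2/(n(10K)^n)$ by numbers $\mu_j\notin\{\lambda_1,\dots,\lambda_n\}$. Sort them by real part.
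4. Form $Y=RC$ from (4), choosing $s_j>0$ so that $Y$ has unit columns.
5. Apply Algorithm 3.1 to $Y$.
6. Replace $Q$ by $QZ$, $H$ by $Z^*HZ$, $\Lambda$ by $\operatorname{diag}(\mu_j)$, and $R$ by $W$ with normalized columns.

The output is $Q_t:=Q$ and $T_t:=e^{-\mathrm i\theta}(H-\operatorname{low}(H))$.

A state at time $0$ is obtained by diagonalizing a matrix within $\delta$ of $B_0$, sorting its eigenvalues, and taking the QR factorization of its normalized eigenvectors. By [8, Theorem 1.1] this can be done in $O(n^3L^{O(1)})$ operations. It is done once.

### 3.2. Error analysis and number of rotations

In the next four lemmas a state at time $t-1$ is given, and $H$ denotes the matrix after Step 1. The first proof makes the computed eigenvalues exact by changing $b$. This device is due to Gu and Eisenstat [17]; see [8] for a related correction in the non-symmetric case.

**Lemma 3.1.** *The matrix $Y$ is invertible, and $M:=Y\operatorname{diag}(\mu_j)Y^{-1}$ satisfies*
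$$\|H-M\|\le t\delta+4\Gamma\eta.$$
*Moreover, $\|M\|\le2$, and $\|Y^{-1}\|$, $\|C\|_F$ and $\|C^{-1}\|$ are at most $\Gamma$.*

**Proof.** We have $b^*R^{-1}=v^*$ and $\|Ra-u\|\le2n\eta$. Hence $R(\Lambda+ab^*)R^{-1}$ is within $t\delta+2n\eta$ of $H$. In particular its eigenvalues have modulus at most $2$.

Let $\psi(z):=\prod_i(z-\lambda_i)$. For any vector $b$,
$$\det(z-\Lambda-ab^*)=\psi(z)\Big(1-\sum_i\frac{a_i\bar b_i}{z-\lambda_i}\Big). \tag{6}$$
The value of this polynomial at $\lambda_i$ is $-a_i\bar b_i\psi'(\lambda_i)$. Since no $a_i$ vanishes, there is a vector $\tilde b$ for which these $n$ values equal $\prod_j(\lambda_i-\mu_j)$. The characteristic polynomial of $\Lambda+a\tilde b^*$ is then $\prod_j(z-\mu_j)$. By (3),
$$|\tilde b_i-b_i|\le n\eta_0\,5^{n-1}(2K)^{n-1}/\eta\le\eta .$$

Put $M:=R(\Lambda+a\tilde b^*)R^{-1}$. Replacing $b$ by $\tilde b$ has changed this matrix by at most $\|Ra\|\,\eta\sqrt n\,\|R^{-1}\|\le3\Gamma\eta$. Since $2n\le\Gamma$, the bounds on $H-M$ and $M$ follow.

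By (6), $1+\tilde b^*(\Lambda-\mu_j)^{-1}a=0$. So the $j$th column of $C$ is an eigenvector of $\Lambda+a\tilde b^*$ for $\mu_j$, and the columns of $Y$ are unit eigenvectors of $M$. By Lemma 2.2 the $\mu_j$ are distinct and $\|Y^{-1}\|\le\Gamma/\sqrt n$. The bounds on $C=R^{-1}Y$ follow from (3). □

The old and the new spectrum may have different numbers of points to the left of a given line. The next proof uses the conditioning of $C$ to control this difference.

**Lemma 3.2.** *For $1\le k<n$ we have $l-k\le d\nu_k$, so $\Phi_k$ is well defined. If $\Omega_k$ is the orthogonal projector onto its range, then*
$$\|Y(k+1:n,1:k)(I-\Omega_k)\|_F\le\eta/\sqrt n. \tag{7}$$

**Proof.** Let $j\in J$, and let $\lambda_i$ and $\mu_j$ lie in opposite closed half-planes of the line $\operatorname{Re}z=x$. If $J$ has scale $h$, then $|\mu_j-z_J|\le h/\sqrt2$ and $|\lambda_i-z_J|\ge3h/2$. For every class we therefore have $|\mu_j-z_J|\le\frac12|\lambda_i-z_J|$. Now use
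$$\frac1{\lambda_i-\mu_j}=\sum_{\alpha<d}\frac{(\mu_j-z_J)^\alpha}{(\lambda_i-z_J)^{\alpha+1}}+\Big(\frac{\mu_j-z_J}{\lambda_i-z_J}\Big)^d\frac1{\lambda_i-\mu_j}.$$
Dropping the last term changes $c_{ij}$ by at most $2^{-d}|c_{ij}|$. This applies to all entries of the two blocks
$$C(l+1:n,1:k)\qquad\text{and}\qquad C(1:l,k+1:n).$$
Each block is thus within $2^{-d}\Gamma$, in Frobenius norm, of a matrix whose rows are combinations of the corresponding parts of the $d\nu_k$ vectors (5).

Let $\widehat C$ be the approximation of the second block, and suppose $l-k>d\nu_k$. The conditions
$$y(1:k)=0,\qquad(Cy)(l+1:n)=0,\qquad\widehat C\,y(k+1:n)=0$$
amount to at most $k+(n-l)+d\nu_k<n$ linear equations. A unit solution $y$ satisfies $\|Cy\|\le2^{-d}\Gamma<1/\Gamma$. This contradicts $\|C^{-1}\|\le\Gamma$.

The rows $Y(i,1:k)$ with $k<i\le l$ are annihilated by $I-\Omega_k$. With $l':=\max(k,l)$, the remaining rows form the matrix
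$$R(l'+1:n,l'+1:n)\,C(l'+1:n,1:k).$$
By the approximation of the first block, they contribute at most $\sqrt n\,2^{-d}\Gamma\le\eta/\sqrt n$ to (7). □

**Lemma 3.3.** *Algorithm 3.1 returns an upper triangular matrix $W$ with $\|W-Z^*Y\|_F\le\eta$. Its windows satisfy*
$$|I_j|\le2n_j,\qquad\sum_jn_j=n,\qquad\sum_jn_j^2\le n+2\sum_k\rho_k. \tag{8}$$

**Proof.** Note that $k_j\le f_j\le f_{j+1}$. Consider step $j$ of the first sweep. This step and all earlier ones act only on rows with indices greater than $k_j$. Hence (7), with $k=k_j$, still holds for $W$ after the step.

The QR factorization makes the rows $f_j+1,\dots,f_{j+1}$ of $W(1:n,1:k_j)\Phi_{k_j}$ vanish. So $W(f_j+1:f_{j+1},1:k_j)$ is annihilated by $\Omega_{k_j}$, and its Frobenius norm is at most $\eta/\sqrt n$. Later steps of this sweep act only on rows with indices at most $f_j$. The entries that are then set to zero therefore have total Frobenius norm at most $\eta$.

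After they are removed, the first $k_j$ columns of $W$ vanish below row $f_j$, for every $j$. Step $j$ of the second sweep makes the columns $k_{j-1}+1,\dots,k_j$ triangular. It acts on rows in which all earlier columns vanish, and it acts on no row below $f_j$. It thus preserves all zeros needed later. This proves the first assertion.

Next, $|I_j|\le n_j+\rho_{k_j}\le2n_j$. By the minimality of $k_j$, we have $\rho_{k_{j-1}+i}>i$ for $1\le i<n_j$. Summing gives $\sum_jn_j(n_j-1)/2\le\sum_k\rho_k$, which is the last inequality in (8). □

**Theorem 3.1.** *Under Assumption 2.1, for $G$ in the event $\mathcal E$ and for every $\theta$, Algorithm 3.2 produces a state at each time $t\le m$. Its output satisfies*
$$\|A_t-Q_tT_tQ_t^*\|\le\varepsilon .$$

**Proof.** Write $W=Z^*Y-F$ with $\|F\|_F\le\eta$. By Lemma 3.1, $W$ is invertible and $\|W^{-1}\|\le2\Gamma$. With $\Lambda':=\operatorname{diag}(\mu_j)$,
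$$W\Lambda'W^{-1}-Z^*MZ=\big(Z^*MZF-F\Lambda'\big)W^{-1},$$
which has norm at most $8\Gamma\eta$. Hence
$$\|Z^*HZ-W\Lambda'W^{-1}\|\le t\delta+12\Gamma\eta=(t+1)\delta.$$
Normalizing the columns of $W$ does not change $W\Lambda'W^{-1}$, so (2) holds at time $t$.

Since $R\Lambda R^{-1}$ is upper triangular, every state has $\|\operatorname{low}(H)\|_F\le\sqrt n\,(m+1)\delta\le\varepsilon/2$. Adding $\|\sigma G\|\le\varepsilon/2$ gives the result. □

It remains to estimate the ranks. This is the only place where the angle $\theta$ is used.

**Lemma 3.4.** *At each time $t$, $\ \mathbb E\sum_k\rho_k=O(n^{3/2}L^2)$.*

**Proof.** Let $\mathcal S$ be the spectrum of $A_t+\sigma G$, which does not depend on $\theta$. By Lemmas 2.2 and 3.1, it can be numbered $\zeta_1,\dots,\zeta_n$ so that $|\mu_j-e^{\mathrm i\theta}\zeta_j|\le1/(8K)$. The numbering may depend on $\theta$.

All scales satisfy $1/(4K)<h\le2$, so there are $O(L)$ of them, and $1/(8K)<h/2$. For each $h$, fix independently of $\theta$ a maximal subset $\mathcal N_h\subset\mathcal S$ with mutual distances at least $h$. Put
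$$X_h:=\#\{(\zeta,\xi)\in\mathcal N_h\times\mathcal S:\ |\operatorname{Re}\,e^{\mathrm i\theta}(\zeta-\xi)|\le6h\}.$$

Take a class of scale $h$ for the index $k$, and let $j$ be one of its elements. Some $\zeta\in\mathcal N_h$ satisfies $|e^{\mathrm i\theta}\zeta-\mu_j|<3h/2$. Then
$$|\operatorname{Re}\,e^{\mathrm i\theta}(\zeta-\zeta_k)|\le\tfrac32h+4h+\tfrac12h=6h .$$
A disc of radius $3h/2$ meets at most $16$ squares of side $h$. The number of classes of scale $h$, summed over $k$, is therefore at most $16X_h$. The classes of the first kind, summed over $k$, number at most $X_{1/K}$, because $\mathcal N_{1/K}=\mathcal S$.

A given pair $(\zeta,\xi)$ is counted in $X_h$ with probability at most $\min\{1,6h/|\zeta-\xi|\}$. Fix $\xi$. By comparing areas, the $i$th nearest point of $\mathcal N_h$ has distance at least $h(\sqrt i-1)/2$ from $\xi$. For $i\ge4$ this is at least $h\sqrt i/4$. Hence
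$$\mathbb EX_h\le n\sum_{i=1}^n\frac{24}{\sqrt i}\le48\,n^{3/2}.$$
Summing over the scales gives $\mathbb E\sum_k\nu_k=O(n^{3/2}L)$. Finally, $\rho_k=2d\nu_k$ with $d=O(L)$. □

**Theorem 3.2.** *Under Assumption 2.1, the following holds with probability at least $1-p$ over $G$. For every $1\le t\le m$, the matrix $Q_t$ is an $\varepsilon$-Schur basis of $A_t$, and $Q_{t-1}^*Q_t$ is a product of $N_t$ adjacent plane rotations, where*
$$\mathbb E_\theta N_t=O(n^{3/2}L^2).$$

**Proof.** A unitary matrix of order $w\ge2$ is a product of at most $w(w-1)/2$ adjacent rotations. Each window is used at most twice. By (8),
$$N_t\le\sum_j|I_j|^2\le4n+8\sum_k\rho_k .$$
Now apply Lemma 2.1, Theorem 3.1 and Lemma 3.4. □

## 4. Lower bounds for unitary transformations

One might hope that another ordering of the eigenvalues, or rotations in non-adjacent planes, would lower the exponent $3/2$. We show that this is not possible. The examples have a fixed spectrum that contains a square grid, and random eigenvectors. We shall see that the required transformation is then too widely spread to be covered by short products of rotations.

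The spread is measured by the following inequality. It can be viewed as an analogue for singular values of the Diaconis–Graham inequality [13] between the inversions and the displacement of a permutation. For an $(n\times n)$-matrix $C$ write
$$C_i:=C(i+1:n,1:i-1),\qquad2\le i\le n-1 .$$

**Lemma 4.1.** *Let $R$ be upper triangular, with a fixed diagonal and independent Gaussian entries above it. For every matrix $C$, every unitary $Z$ and every $\beta>0$,*
$$\mathbb E\exp\big(-\beta^{-2}\|\operatorname{low}(Z^*RC)\|_F^2\big)\le\prod_{i=2}^{n-1}\det\big(I+\beta^{-2}C_i^*C_i\big)^{-1}. \tag{9}$$

**Proof.** Let $Y:=RC+\beta G'$ with an independent Gaussian matrix $G'$, and let $N:=n(n-1)/2$. Since $Z^*G'$ is again Gaussian, the density of $\operatorname{low}(Z^*Y)$ at zero equals $(\pi\beta^2)^{-N}$ times the left side of (9). We bound this density column by column.

The rows of $Y$ are independent and normally distributed. Row $i$ has covariance matrix $\beta^2I+C(i+1:n,1:n)^*C(i+1:n,1:n)$. Given the first $k-1$ columns of $Y$, the entries of column $k$ are therefore independent and normal, with the deterministic variances
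$$\gamma_{ik}=\beta^2+\min_x\Big(\|C(i+1:n,k)-C(i+1:n,1:k-1)x\|^2+\beta^2\|x\|^2\Big).$$
This formula shows that $\gamma_{1k}\ge\dots\ge\gamma_{nk}$.

Put $Z_k:=Z(1:n,k+1:n)$. The free entries in column $k$ of $\operatorname{low}(Z^*Y)$ form the vector $Z_k^*Y(1:n,k)$. Its conditional covariance is $Z_k^*\operatorname{diag}(\gamma_{1k},\dots,\gamma_{nk})Z_k$. By interlacing, the determinant of this matrix is at least $\prod_{i>k}\gamma_{ik}$. Hence the continuous density of $\operatorname{low}(Z^*Y)$ is everywhere at most
$$\pi^{-N}\prod_{k<i}\gamma_{ik}^{-1}.$$

Now collect the factors by rows. For fixed $i$, the product $\prod_{k<i}\gamma_{ik}$ is the determinant of the covariance matrix of $Y(i,1:i-1)$. It equals $\det(\beta^2I+C_i^*C_i)$ for $2\le i<n$, and $\beta^{2(n-1)}$ for $i=n$. This gives (9). □

From now on $n$ is large and $q:=\lfloor\sqrt{n/2}\rfloor$. Choose distinct points $\lambda_1,\dots,\lambda_n\in\mathbb Z+\mathrm i\mathbb Z$ of modulus at most $n$. They are to include the grid $\{1,\dots,q\}+\mathrm i\{1,\dots,q\}$ and the integers $1,\dots,\lfloor n/2\rfloor$.

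Let $\Lambda:=\operatorname{diag}(\lambda_i)$ and $\tau:=n^{-4}$, and let $\mathbf 1$ be the vector of ones. By Gershgorin's theorem, $\Lambda+\tau\mathbf 1\mathbf 1^\top$ has eigenvalues $\mu_j$ with $|\mu_j-\lambda_j|\le n\tau$. Formula (6) then shows that $\mu_j-\lambda_j=\tau(1+O(n\tau))$. The eigenvector matrix $C$ with unit diagonal has the entries $(\lambda_j-\mu_j)/(\lambda_i-\mu_j)$. Therefore
$$C=I+\tau S+E,\qquad S_{ij}=\frac1{\lambda_j-\lambda_i}\ \ (i\ne j),\qquad S_{jj}=0,\qquad\|E\|=O(\tau/n^2). \tag{10}$$

For permutation matrices $\Pi,\Pi'$ put $C':=\Pi^\top C\Pi'$. Let $g(\Pi,\Pi')$ be the total number of singular values of $C'_2,\dots,C'_{n-1}$ that are at least $\tau/4$. Fix a permutation $\Pi_*$ that first lists the odd integers among $1,\dots,\lfloor n/2\rfloor$ in increasing order.

**Lemma 4.2.** *There is an absolute constant $c_1\in(0,1)$ such that, for large $n$ and all $\Pi,\Pi'$,*
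$$g(\Pi,\Pi')\ge c_1n^{3/2},\qquad g(\Pi_*,\Pi')\ge c_1n^2.$$

**Proof.** Fix $k$, and let $\mathcal I$ and $\mathcal J$ be the sets of the first $k$ indices listed by $\Pi$ and $\Pi'$. Up to the order of rows and columns, $C'(k+1:n,1:k)$ is $C(\mathcal I^c,\mathcal J)$.

Suppose there are $s$ pairs $i_\alpha\notin\mathcal I$, $j_\alpha\in\mathcal I$, numbered consecutively, with
$$|\lambda_{i_\alpha}-\lambda_{j_\alpha}|=1,\qquad|\lambda_{i_\alpha}-\lambda_{j_{\alpha'}}|\ge7|\alpha-\alpha'|. \tag{11}$$
The submatrix $(S_{i_\alpha j_{\alpha'}})$ has a unitary diagonal part. Its off-diagonal part has squared Frobenius norm at most $s\pi^2/147<s/12$, and so has fewer than $s/3$ singular values of size $1/2$ or more. Hence the submatrix has at least $s/2$ singular values of size $1/2$ or more. By (10), $C(\mathcal I^c,\mathcal I)$ has at least $s/2$ singular values of size $\tau/4$ or more.

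Let $f:=|\mathcal J\setminus\mathcal I|=|\mathcal I\setminus\mathcal J|$. The matrix $C(\mathcal I^c,\mathcal J)$ contains two submatrices:

- $C(\mathcal I^c,\mathcal I\cap\mathcal J)$, which retains at least $s/2-f$ of those singular values;
- $C(\mathcal J\setminus\mathcal I,\mathcal J\setminus\mathcal I)$, which is close to the identity of order $f$.

It therefore has at least $s/4$ singular values of size $\tau/4$ or more. Deleting one more column leaves $C'_k$ with at least $s/4-1$.

We now find the pairs. For at least $q^2/2-1$ values of $k$, the set $\mathcal I$ contains between $q^2/4$ and $3q^2/4$ grid points. Call a row or column of the grid *mixed* if it meets both $\mathcal I$ and $\mathcal I^c$.

Suppose that fewer than $q/2$ rows and fewer than $q/2$ columns are mixed. Every unmixed row meets every unmixed column, so they all lie in the same one of the two sets. The other set then has fewer than $q^2/4$ grid points, which is impossible.

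Thus at least $q/2$ rows, or at least $q/2$ columns, are mixed. Take every eighth of them, and in each choose two neighboring points from different sets. This gives (11) with $s\ge q/16$. Summing over $k$ proves the first bound.

For $\Pi_*$ and $n/8\le k\le n/4-1$, the set $\mathcal I$ corresponds to the points $1,3,\dots,2k-1$. The pairs of points $8\alpha+2$ and $8\alpha+1$, for $0\le\alpha\le(k-1)/4$, satisfy (11) with $s\ge n/32$. This proves the second bound. □

**Theorem 4.1.** *There are absolute constants $c,c_0,n_0>0$ with the following property. For $n\ge n_0$ and $0<\varepsilon\le n^{-c_0}$, there are matrices $A_0,A_1\in\mathbb C^{n\times n}$ of norm at most one with $\operatorname{rank}(A_1-A_0)=1$ such that:*

(i) *For all $\varepsilon$-Schur bases $Q_0$ of $A_0$ and $Q_1$ of $A_1$, every factorization of $Q_0^*Q_1$ into plane rotations has at least $cn^{3/2}$ factors.*

(ii) *There is an exact Schur basis $Q_0$ of $A_0$ for which at least $cn^2$ factors are needed, whichever $\varepsilon$-Schur basis $Q_1$ is chosen.*

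**Proof.** Let $X$ be a Gaussian matrix, and put
$$A_0:=n^{-6}X\Lambda X^{-1},\qquad A_1:=n^{-6}X(\Lambda+\tau\mathbf 1\mathbf 1^\top)X^{-1}.$$
By Markov's inequality and the argument for (1), the event
$$\mathcal F:=\{\|X\|_F\le n^2,\ \|X^{-1}\|\le n^2\}$$
has probability at least $1-2/n^2$. On $\mathcal F$, both matrices have norm at most one and are $n^7$-regular. Their eigenvector matrices are $X$ and $XC$. Below, the exponents written $O(1)$ are absolute and do not depend on $c_0$.

For each permutation write $X\Pi=Q_\Pi R_\Pi$, where $R_\Pi$ has a positive diagonal. By the Gram–Schmidt process, the entries of $R_\Pi$ above the diagonal are independent Gaussian variables, independent of the diagonal. Conditionally on the diagonal, Lemma 4.1 therefore applies to $R_\Pi$.

Assume $\mathcal F$, and let $Q_0,Q_1$ be $\varepsilon$-Schur bases. Choose an upper triangular $T$ with $\|A_0-Q_0TQ_0^*\|\le\varepsilon$. Apply the spectral projectors of $Q_0TQ_0^*$ to the matching columns of $X$. By Lemma 2.2, each column moves by at most $n^{O(1)}\varepsilon$. After multiplication by $Q_0^*$ the new columns lie in the eigenspaces of $T$, so in a suitable order they form an upper triangular matrix. The same argument applies to $A_1$. Hence there are $\Pi,\Pi'$ with
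$$\|\operatorname{low}(Q_0^*X\Pi)\|_F+\|\operatorname{low}(Q_1^*XC\Pi')\|_F\le n^{O(1)}\varepsilon. \tag{12}$$

The unitary matrix $U:=Q_0^*Q_\Pi=(Q_0^*X\Pi)R_\Pi^{-1}$ thus has $\|\operatorname{low}(U)\|_F\le n^{O(1)}\varepsilon$. For a unitary matrix, the blocks $U(1:k,k+1:n)$ and $U(k+1:n,1:k)$ have equal Frobenius norms. So $U$ is within $n^{O(1)}\varepsilon$ of a diagonal unitary matrix $\Delta$. Since
$$Q_1^*XC\Pi'=(Q_0^*Q_1)^*\,UR_\Pi C',$$
it follows from (12) that
$$\|\operatorname{low}(Z^*R_\Pi C')\|_F\le n^{O(1)}\varepsilon,\qquad Z:=\Delta^*Q_0^*Q_1. \tag{13}$$
For (ii) we take $Q_0:=Q_{\Pi_*}$, so that $\Pi=\Pi_*$.

Put $g_0:=c_1n^{3/2}$ in case (i) and $g_0:=c_1n^2$ in case (ii). Suppose that $Q_0^*Q_1$ is a product of at most $N:=\lfloor g_0/10\rfloor$ rotations. Then $Z$ is a product of $N+n$ rotations.

Each factor is given by one of fewer than $n^2$ planes and by an element of the four-dimensional group $U(2)$. Approximating each factor to within $\varepsilon/(N+n)$ gives a fixed $\varepsilon$-net $\mathcal Z$ of all such products, consisting of unitary matrices. If $c_0\ge11$, then
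$$|\mathcal Z|\le\big(n^2\,O(n^2/\varepsilon)^4\big)^{N+n}\le\varepsilon^{-5(N+n)}.$$
By (13), there is an absolute constant $c_2$ such that some $Z\in\mathcal Z$ satisfies
$$\|\operatorname{low}(Z^*R_\Pi C')\|_F\le\beta:=n^{c_2}\varepsilon. \tag{14}$$

Choose $c_0$ so large that also $(4\beta/\tau)^2\le\varepsilon$. For fixed $\Pi,\Pi',Z$, Markov's inequality and Lemmas 4.1 and 4.2 bound the probability of (14) by
$$e\,(4\beta/\tau)^{2g(\Pi,\Pi')}\le e\,\varepsilon^{g_0}.$$
There are at most $(n!)^2\le\varepsilon^{-n}$ pairs of permutations. The probability that (14) holds for some admissible triple is therefore at most
$$e\,\varepsilon^{\,g_0-5N-6n}\le e\,\varepsilon^{\,g_0/2-6n}<1/4$$
for large $n$. Hence some $X$ in $\mathcal F$ avoids the exceptional events of both cases. The theorem follows with $c=c_1/10$. □

The sequence $A_0,A_1,A_0,A_1,\dots$ satisfies Assumption 2.1. Together with Theorem 3.2 this gives the following result.

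**Corollary 4.1.** *Let $n\ge n_0$ and $\varepsilon\le n^{-c_0}$, and let $1/\varepsilon$, $1/p$ and $m$ be bounded by fixed powers of $n$. Under Assumption 2.1, with probability at least $1-p$, $\varepsilon$-Schur bases can be tracked with an expected number of $O(n^{3/2}\log^2n)$ plane rotations per update. For some sequences, every method needs $\Omega(n^{3/2})$ rotations at every update, even if it knows the whole sequence in advance.*

**Remark 4.1.** Part (ii) of Theorem 4.1 explains why Algorithm 3.2 must choose its own initial Schur form. For a method that has to accept any given Schur form, the number of rotations in one orthogonal sweep of [18] is of the smallest possible order.

## 5. Computational aspects

Let $2<\omega\le3$ be such that two matrices of order $n$ can be multiplied in $O(n^\omega)$ operations. We use three known subroutines.

- The roots of a polynomial of degree $n$, all lying in the unit disc, can be approximated to within $2^{-b}$ in $O(n\log^2n\,(\log^2n+\log(nb)))$ operations, for $b\ge\log_2 n$ [22]. The bound $O(n^{1.9}\log^{O(1)}(nb))$ of [8, Theorem 3.5], which uses only field operations and comparisons, is also sufficient.
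- A Cauchy matrix of order $n$ can be multiplied by a vector in $O(n\log^2n)$ operations [15].
- A QR factorization of a matrix with $w$ rows and at most $w$ columns, including its square unitary factor, costs $O(w^\omega)$ operations in exact arithmetic [11].

**Theorem 5.1.** *Under Assumption 2.1, and for $G$ in the event $\mathcal E$, each call of Algorithm 3.2 computes $Q_t$ and $T_t$ explicitly in an expected number of*
$$O(n^{1+\omega/2}L^2)$$
*operations. This is $O(n^{5/2}L^2)$ with classical matrix multiplication. It is $O(n^{2.186}L^2)$ with the bound $\omega<2.372$ of [2].*

**Proof.** Steps 1 and 2 cost $O(n^2)$ operations, and so does forming the polynomial (6). Since $\log(1/\eta_0)=O(nL)$, finding its roots costs $O(n^2L)$. We compute them to within $\eta_0/2$, and shift by $\eta_0/2$ any approximation that equals some $\lambda_i$. Step 4 consists of $n$ Cauchy products and a scaling, and costs $O(n^2\log^2n)$.

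The squares containing the $\mu_j$ are found at all scales by bisection, and are labeled by sorting. All numbers $\nu_k$ are then obtained in $O(n^2L)$ operations. The matrices $\Phi_k$ are formed only for $k=k_j$. Since $\rho_{k_j}\le n_j$, they cost $O(n^2)$ in total.

A step of either sweep on a window of size $w$ needs one QR factorization with $w$ rows. Together with the updates of $Q$ and $H$, it also needs a bounded number of matrix products with one dimension at most $n$ and two dimensions at most $w$. Its cost is therefore $O(nw^{\omega-1})$.

By (8) and Hölder's inequality, Steps 5 and 6 cost a constant times
$$n\sum_jn_j^{\omega-1}\le n\Big(\sum_jn_j\Big)^{3-\omega}\Big(\sum_jn_j^2\Big)^{\omega-2}\le n^{4-\omega}\Big(n+2\sum_k\rho_k\Big)^{\omega-2}.$$
Since $0<\omega-2\le1$, Jensen's inequality and Lemma 3.4 bound the expectation by $O\big(n^{4-\omega}(n^{3/2}L^2)^{\omega-2}\big)$. This is $O(n^{1+\omega/2}L^2)$. □

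With classical arithmetic the QR factorizations can be carried out by Givens rotations, so that the rotations counted in Theorem 3.2 are produced explicitly. For every $\omega>2$, the exponent $1+\omega/2$ is smaller than the exponent $\omega$ of recomputation.

We close with the limits of these results. The analysis is for exact arithmetic. Step 3 asks for $O(nL)$ correct digits, and the fast Cauchy product is used as an exact algorithm. We have not analyzed a floating-point version. Real matrices are treated as complex ones, so the real quasi-triangular form is not covered. The independence required in Assumption 2.1 is used in Lemmas 2.1 and 3.4, and nothing is claimed for updates chosen in response to the output. Finally, Theorem 4.1 bounds the number of rotations. It does not show that the operation count of Theorem 5.1 is optimal.
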